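# Rehashing Kernel Evaluation with Shorter Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing makes it possible to evaluate kernel densities in high dimensions with fewer samples than uniform sampling needs. Siminelakis, Rong, Bailis, Charikar and Levis showed that an adaptive procedure estimates an unknown mean $\mu$ from any *regular* estimator, and that Euclidean LSH supplies such an estimator for the Gaussian kernel, so that $O(\epsilon^{-2}\mu^{-3/4})$ samples suffice. Their analysis combines two tail inequalities with a variance bound that rests on a case analysis from earlier work. We give a short, self-contained proof of both statements for the same algorithms. The adaptive procedure is controlled by one Chebyshev bound, and the variance by a product of two one-variable estimates. The proof needs no bound on the diameter of the data.

## 1. Introduction

Many kernel methods spend most of their time on one primitive. Given points $x_1,\dots,x_n\in\mathbb R^d$, a probability vector $u$ and a kernel $k$ with values in $[0,1]$, they must approximate the density
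$$\mu=\sum_{i=1}^n u_i\,k(q,x_i)$$
at a query $q$. Random sampling achieves relative error $\epsilon$ with $O(1/(\epsilon^2\mu))$ samples. *Hashing-Based-Estimators* (HBE) do better by sampling from the hash bucket of the query (Charikar & Siminelakis, 2017).

Our subject is the main result of Siminelakis et al. (2019), henceforth SRBCL, which made this approach practical for the Gaussian kernel. It has two parts. Their Theorem 4 says that *Adaptive Mean Relaxation* (AMR) finds a sufficient sample size for any regular estimator without knowing $\mu$. Their Theorem 5 says that Euclidean LSH gives a regular estimator with exponent $3/4$.

**Limitations of the existing proof.** The analysis of AMR uses both the Chebyshev and the Paley–Zygmund inequality. It decomposes three overlapping failure events, and then makes a second probabilistic argument for small densities. The Gaussian part imports a variance bound that requires a two-sided Hölder inequality, a reduction to two-point datasets, and a case analysis over the positions of the two points.

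### 1.1. Contributions

1. **One tail bound for the adaptive procedure.** We center the analysis on the first guess that is at most $\frac34\mu$. With this slack, Chebyshev's inequality and one union bound give accuracy and termination together, at all densities (Section 5.2).

2. **A product bound on the variance.** The second moment of an HBE is at most $\mu$ times a maximum over single points times the expected weight of the query's bucket (Section 4). This removes the optimization over pairs of points.

3. **A direct proof for the Gaussian kernel.** We bound the maximum by completing a square, and the bucket weight by an affine function of $\mu$. Regularity can be read off from the resulting formula (Section 5.3).

No lemma from the HBE literature is assumed. The sketching and diagnostic results of SRBCL are separate contributions, which we do not revisit.

## 2. Related Work

**Adaptive estimation.** Mean relaxation is due to Charikar & Siminelakis (2017). Regular estimators and both algorithms below are due to SRBCL. We also keep their use of a geometric series of Chebyshev bounds to exclude early termination.

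**Variance of HBE.** The earlier Gaussian bound is Theorem 5.4 of Charikar & Siminelakis (2017). It relies on their Lemma 3.2, from which we borrow the idea of separating kernel values above and below the density. For collision probabilities close to a power of the kernel, simpler proofs were given by Charikar & Siminelakis (2019) and by SRBCL. The argument closest to ours is that of Backurs et al. (2019). For collision probability close to $\sqrt k$, they bound a joint collision by a single collision and then use concavity. Lemma 2 extends that step to arbitrary collision probabilities.

**Other data structures.** Charikar et al. (2020) obtain the better Gaussian exponents $0.25+o(1)$ and $0.173+o(1)$ through near neighbor search with more elaborate hash families. Gorodissky & Wagner (2026) construct exact hashing schemes for $p$-exponential kernels. These results concern different estimators and do not imply the statements proved here.

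## 3. Preliminaries

**Notation.** Fix a query $q$ with $\mu>0$, and discard points of weight zero. Write $k_i=k(q,x_i)$, $u_S=\sum_{i\in S}u_i$ and $y_+=\max\{y,0\}$. The relative variance of $Z$ is $\mathrm{RelVar}[Z]=\mathrm{Var}[Z]/\mathbb E[Z]^2$.

### 3.1. Hashing-Based-Estimators

For a random hash function $h$, let $H=\{i:h(x_i)=h(q)\}$ and $p_i=\mathbb P[i\in H]$. We assume $p_i>0$, ignoring any points with $p_i=k_i=0$. The HBE picks $I=i$ from $H$ with probability $u_i/u_H$ and returns
$$Z=\frac{k_I}{p_I}\,u_H .$$
It returns $0$ when $H$ is empty. Independent hash tables give independent samples.

### 3.2. Euclidean LSH

The scheme $\mathrm{eLSH}(w,\kappa)$ of Datar et al. (2004) concatenates $\kappa$ independent maps $x\mapsto\lceil g^\top x/w+b\rceil$, where $g\sim\mathcal N(0,I_d)$ and $b\sim U[0,1]$. Given $g$, one such map agrees on $x$ and $y$ with probability $(1-|g^\top(x-y)|/w)_+$.

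Let $Y=\sqrt{\pi/2}\,|G|$ with $G\sim\mathcal N(0,1)$, so that $\mathbb E[Y]=1$ and $\mathbb E[Y^2]=\pi/2$. Points at distance $\rho$ then collide with probability
$$p(\rho)=f\Big(\sqrt{\tfrac2\pi}\,\frac{\rho}{w}\Big)^{\kappa},\qquad f(x):=\mathbb E[(1-xY)_+].\tag{1}$$
This is positive and non-increasing in $\rho$.

**Lemma 1.** *For all $x\ge0$ we have $e^{-x-x^2}\le f(x)\le e^{-x+x^2/2}$. For $x\ge\frac12$ we also have $f(x)\ge\frac1{4x}$.*

The proof is in Section A.1.

## 4. A Product Bound on the Variance

The second moment of an HBE is a sum over pairs of points. The next lemma separates the two indices.

**Lemma 2.** *Every HBE satisfies $\mathbb E[Z]=\mu$ and, for each $\theta\in[0,1]$,*
$$\mathbb E[Z^2]\le\mu\cdot\max_i\frac{k_i}{p_i^{1+\theta}}\cdot\sum_j u_jp_j^{\theta}.$$

*Proof.* Averaging over $I$ gives
$$\mathbb E[Z\mid h]=\sum_{i\in H}\frac{u_ik_i}{p_i},\qquad \mathbb E[Z^2\mid h]=\sum_{i,j\in H}u_ik_i\cdot\frac{k_i}{p_i^2}\cdot u_j .$$
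Take expectations and use $\mathbb P[i,j\in H]\le\min\{p_i,p_j\}\le p_i^{1-\theta}p_j^\theta$. □

The main result needs only $\theta=1$. The general form also recovers Theorem 2 of SRBCL, without their four-set decomposition and with a constant smaller by a factor of $3$.

**Theorem 1.** *If $k_i^\beta/M\le p_i\le Mk_i^\beta$ for all $i$, where $\beta\in[0,1]$ and $M\ge1$, then $\mathrm{RelVar}[Z]\le M^3/\mu^{\max\{\beta,1-\beta\}}$.*

*Proof.* Choose $\theta\in[0,1]$ with $\beta\theta=\min\{\beta,1-\beta\}$. The maximum in Lemma 2 is at most $M^2$, because $\beta(1+\theta)\le1$. The sum is at most $M\mu^{\beta\theta}$ by Jensen's inequality. □

## 5. Adaptive Estimation of the Mean

The number of samples we need depends on $\mu$, which is unknown. AMR therefore tries the decreasing guesses $\mu_t:=(1+\gamma)^{-t}$ for $t=1,\dots,T$. For accuracy $\epsilon\in(0,1)$ and threshold $\tau\in(0,1)$, the last level is $T:=\lceil\log_{1+\gamma}\frac1{\epsilon\tau}\rceil+1$, so that
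$$\mu_{T-1}\le\epsilon\tau<\mu_{T-2}.\tag{2}$$

### 5.1. Regular estimators

**Definition 1** (SRBCL)**.** Let $\alpha,\beta\in(0,2]$ and $\gamma\ge1$. A family $(Z_t)_{t\in[T]}$ is *$(\alpha,\beta,\gamma)$-regular* with constant $C\ge1$ if there are functions $V_t:(0,1]\to(0,\infty)$ satisfying:

- **(A)** $\mathbb E[Z_t]=\mu$ and $\mathrm{RelVar}[Z_t]\le V_t(\mu)$, whatever the value of $\mu\in(0,1]$;
- **(B)** $1\le V_t(y)/V_t(x)\le(x/y)^{2-\alpha}$ whenever $0<y\le x\le1$;
- **(C)** $V_t(\mu_{t+1})\le C\mu_t^{-\beta}$.

### 5.2. Adaptive Mean Relaxation

> **Algorithm 1** (AMR)
>
> 1. For $t=1,\dots,T$:
>    - let $\bar Z_t$ be the average of $m_t=\lceil 6\epsilon^{-2}V_t(\mu_{t+1})\rceil$ independent copies of $Z_t$;
>    - if $\bar Z_t\ge\mu_t$, return $\bar Z_t$.
> 2. Return $0$.

**Theorem 2** (Theorem 4 of SRBCL)**.** *Run AMR on an $(\alpha,\beta,\gamma)$-regular estimator. With probability at least*
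$$1-\frac{\max\{1,16\epsilon^2\}}3-\frac{2\epsilon^2}{\alpha}\ \ge\ \frac23-O_\alpha(\epsilon^2),$$
*its output $\hat Z$ satisfies $|\hat Z-\mu|\le\epsilon\max\{\mu,\tau\}$, and the number of samples it draws is at most*
$$\frac{7C(2+2\gamma)^\beta}{1-2^{-\beta}}\cdot\frac1{\epsilon^2\mu^\beta}.$$

The proof is in Section A.2. The idea is that an accurate average automatically passes the test once the guess is at most $\frac34\mu$. Termination therefore needs no estimate of its own.

**Remark 1.** SRBCL write the sample bound as $O_\gamma(\epsilon^{-2}\mu^{-\beta})$, suppressing $C$ and $\beta$. Some dependence on $\beta$ is necessary. The constant estimator $Z_t=\mu$ with $V_t=1$ is regular for every $\beta>0$, yet AMR visits at least $\log_{1+\gamma}(1/\mu)$ levels when $\mu\ge\tau$.

### 5.3. A regular estimator for the Gaussian kernel

Now let $k(x,y)=e^{-\|x-y\|^2}$. Define
$$R=\sqrt{\log\tfrac1{\epsilon\tau}},\qquad r_t=\tfrac12\sqrt{\log\tfrac1{\mu_t}},\qquad L_t=\sqrt{\log\tfrac1{\mu_{t+1}}},$$
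and, for a constant $K$,
$$V_t(x):=K\,e^{r_t^2-r_tL_t}\Big(\frac1x+\frac1{\mu_{t+1}}\Big).\tag{3}$$

> **Algorithm 2** (Gaussian HBE)
>
> For $t=1,\dots,T$:
> 1. Set $\kappa_t=3\lceil r_tR\rceil^2$ and $w_t=\sqrt{2/\pi}\,\kappa_t/r_t$.
> 2. Hash the data into $m_t=\lceil6\epsilon^{-2}V_t(\mu_{t+1})\rceil$ independent $\mathrm{eLSH}(w_t,\kappa_t)$ tables. Each supplies one copy of the HBE $Z_t$.

The function (3) differs from the one in SRBCL. For $K=2e^{3/2}$, however, the two agree at $\mu_{t+1}$, which is the only point where either algorithm evaluates $V_t$. With this $K$, the algorithms are exactly theirs.

**Theorem 3** (Theorem 5 of SRBCL)**.** *For every dataset and query, the Gaussian HBE is $(1,\frac34,\gamma)$-regular with the functions (3), where $K$ and $C$ can be chosen to depend only on $\gamma$. One can take $K=2e^{3/2}$ whenever $\epsilon\tau\le1/(3+\gamma)$. Preprocessing takes time and space $O_\gamma(d\kappa_T\,\epsilon^{-11/4}\tau^{-3/4}n)$.*

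The proof is in Section A.3. Together, Theorems 2 and 3 show that $O_\gamma(\epsilon^{-2}\mu^{-3/4})$ samples estimate the Gaussian density to within $\epsilon\max\{\mu,\tau\}$, with probability $\frac23-O(\epsilon^2)$.

Allowing a larger $K$ when $\epsilon\tau>1/(3+\gamma)$ does not weaken the original statements. Regularity concerns the law of a single sample, which does not depend on $K$. Moreover, $\epsilon$ is bounded below in that range, so the original guarantee $\frac23-O_{\gamma,\alpha}(\epsilon^2)$ is vacuous there.

**Remark 2.** The new proof also avoids three difficulties in the original one.

- Inequality (25) of the SRBCL supplement needs a constant relative gap between $\mu$ and the first guess below it, but the two can be arbitrarily close. Our factor $\frac34$ creates such a gap.
- Their Gaussian $V_t(\mu)$ is proportional to $e^{y^2-r_ty}$ with $y=\sqrt{\log(1/\mu)}$. It violates the monotonicity in (B) for $y<r_t/2$, whereas (3) is monotone everywhere.
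- Their variance bound is quoted with $R$ equal to the diameter of the data and query, while their algorithm sets $R=\sqrt{\log(1/\epsilon\tau)}$. Lemma 1 holds at all distances.

---

# Supplementary Material

**Outline.** Section A.1 bounds the collision probability, Section A.2 analyzes the adaptive procedure, and Section A.3 treats the Gaussian kernel. Section A.2 does not use the other two.

## A. Proofs

### A.1. Collision probability

*Proof of Lemma 1.* Since $(1-y)_+\le(1-y/2)^2$,
$$f(x)\le1-x+\tfrac\pi8x^2\le e^{-x+x^2/2}.$$
For $x\le\frac12$, dropping the positive part gives $f(x)\ge1-x\ge e^{-x-x^2}$.

The density $\psi$ of $Y$ is decreasing, so $xf(x)=\int_0^1(1-y)\,\psi(y/x)\,dy$ is increasing. For $x\ge\frac12$ it follows that $xf(x)\ge\frac12f(\frac12)\ge\frac14$. This also gives the exponential lower bound, because $e^{x+x^2}\ge e^{3/4}e^{2x-1}\ge4x$. □

### A.2. Adaptive procedure

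*Proof of Theorem 2.* Regard all the averages $\bar Z_t$ as drawn in advance. If $\max\{\mu,\mu_{t+1}\}\le\nu\le1$, then (B) gives
$$V_t(\mu)\le(\nu/\mu)^{2-\alpha}V_t(\nu)\le(\nu/\mu)^{2-\alpha}V_t(\mu_{t+1}).$$
By (A), $\mathrm{Var}[\bar Z_t]\le\mu^2V_t(\mu)/m_t$. Chebyshev's inequality therefore yields, for every $\lambda>0$,
$$\mathbb P\big[\,|\bar Z_t-\mu|\ge\lambda\nu\,\big]\le\frac{\epsilon^2}{6\lambda^2}\Big(\frac\mu\nu\Big)^{\alpha}.\tag{4}$$

Let $s\in[T]$ be the first level with $\mu_s\le\frac34\mu$, or $s=T$ if there is none. Then $\mu<\frac43\mu_{s-1}$, where $\mu_0=1$. Apply (4) at each level $1\le t\le s$ with the following parameters.

| Level | $\nu$ | $\lambda$ | Upper bound on $\mu/\nu$ |
|---|---|---|---|
| $t\le s-2$ | $\frac23\mu_t$ | $\frac12$ | $2\mu_{s-1}/\mu_t\le2^{-(s-2-t)}$ |
| $t\in\{s-1,s\}$ | $\max\{\mu,\mu_s\}$ | $\min\{\epsilon,\frac14\}$ | $1$ |

These choices of $\nu$ are admissible because each guess is at most half the previous one. The probability that any of these deviations occurs is at most
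$$\frac{\max\{1,16\epsilon^2\}}3+\frac{2\epsilon^2}3\sum_{j\ge0}2^{-\alpha j}\ \le\ \frac{\max\{1,16\epsilon^2\}}3+\frac{2\epsilon^2}\alpha,$$
since $1-2^{-\alpha}\ge3\alpha/8$ on $[0,2]$ by concavity.

Suppose that none occurs. For $t\le s-2$ we have $\bar Z_t<\mu+\frac12\nu\le\frac32\nu=\mu_t$, so AMR does not stop at these levels.

- If $\mu_s\le\frac34\mu$, then $\nu=\mu$ in the second row, and $\bar Z_s>\frac34\mu\ge\mu_s$. So AMR stops at level $s-1$ or $s$, with error less than $\epsilon\mu$.
- Otherwise $s=T$, and $\mu<\frac43\mu_T<\epsilon\tau$ by (2). Then $\nu<\tau$ in the second row, so each possible output $\bar Z_{T-1}$, $\bar Z_T$ or $0$ is within $\epsilon\tau$ of $\mu$.

In both cases AMR visits no level after $s$. By (C), $m_t\le7C\epsilon^{-2}\mu_t^{-\beta}$, so
$$\sum_{t\le s}m_t\le\frac{7C}{1-2^{-\beta}}\cdot\frac1{\epsilon^2\mu_s^{\beta}}.\tag{5}$$
Finally, $\mu_s=\mu_{s-1}/(1+\gamma)>\mu/(2+2\gamma)$. □

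### A.3. Gaussian kernel

*Proof of Theorem 3.* Fix $t$ and drop it from $r_t$, $L_t$ and $\kappa_t$. Note that $L\ge2r$.

**Properties (B) and (C), and the cost.** In (3), $V_t(x)$ is decreasing and $xV_t(x)$ is increasing. This is (B) with $\alpha=1$. Since $e^{r^2-rL}\le e^{-r^2}=\mu_t^{1/4}$, we have
$$V_t(\mu_{t+1})\le2K(1+\gamma)\,\mu_t^{-3/4},$$
which is (C). Summing as in (5) up to $T$ and using (2), there are $O_\gamma(\epsilon^{-2}(\epsilon\tau)^{-3/4})$ tables. Each costs $O(d\kappa_Tn)$.

**Property (A).** Lemma 2 gives unbiasedness. For the variance, put $\eta=r^2/\kappa\le1/(3R^2)$. By (1), $p(\rho)=f(r\rho/\kappa)^\kappa$, so Lemma 1 gives
$$e^{-r\rho-\eta\rho^2}\le p(\rho)\le e^{-r\rho+\eta\rho^2/2}\qquad\text{for all }\rho\ge0.\tag{6}$$
Assume first that $\epsilon\tau\le1/(3+\gamma)$. Then $R^2\ge\log4>\frac43$. Also $\mu_{T+1}>\epsilon\tau(1+\gamma)^{-3}\ge(\epsilon\tau)^4$ by (2), so $L^2\le4R^2$. Hence
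$$\eta\le\tfrac14,\qquad 4\eta r^2\le\eta L^2\le\tfrac43.$$

We apply Lemma 2 with $\theta=1$. To bound the maximum, complete the square and use $1/(1-2\eta)\le1+4\eta$:
$$\frac{e^{-\rho^2}}{p(\rho)^2}\le e^{2r\rho-(1-2\eta)\rho^2}\le e^{r^2/(1-2\eta)}\le e^{r^2+4/3}.\tag{7}$$

To bound the sum, note that $r(L-\rho)\le L^2-\rho^2$ for $\rho\le L$. For such $\rho$, (6) gives
$$p(\rho)\le e^{2/3-r\rho}\le e^{2/3-rL}\,e^{L^2-\rho^2}.$$
For $\rho\ge L$, monotonicity gives $p(\rho)\le p(L)\le e^{2/3-rL}$. Since $e^{L^2}=1/\mu_{t+1}$, every point satisfies $p_j\le e^{2/3-rL}(1+k_j/\mu_{t+1})$. Therefore
$$\sum_ju_jp_j\le e^{2/3-rL}\Big(1+\frac\mu{\mu_{t+1}}\Big).\tag{8}$$

Substituting (7) and (8) in Lemma 2 yields
$$\mathrm{RelVar}[Z_t]\le e^2\,e^{r^2-rL}\Big(\frac1\mu+\frac1{\mu_{t+1}}\Big).$$
As $e^2<2e^{3/2}$, this is (A) with $K=2e^{3/2}$.

It remains to consider $\epsilon\tau>1/(3+\gamma)$. Here $T\le3$ and $R^2<\log(3+\gamma)$, so for a given $\gamma$ only finitely many pairs $(t,\kappa_t)$ arise. For each pair, the last assertion of Lemma 1 shows that $1/p(\rho)$ grows at most polynomially, so $e^{-\rho^2}/p(\rho)^2$ is bounded. Lemma 2 then gives $\mathrm{RelVar}[Z_t]\le O_\gamma(1)/\mu$. This implies (A) for some $K$ depending only on $\gamma$. □
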